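# Sequential Model-X Testing with a Learned Kernel: The Exact Cost of Making Every Test Valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential model-X tests need the law of one input given the others. When this kernel is learned, the known type-I error bounds for plug-in tests either deteriorate with the horizon or require a model of the output to converge as well. We ask what it takes to make *every* sequential model-X test valid for all time, with no assumption on the output or on the machine learning model. It is enough to edit a few inputs online, without looking at the output, and we determine how many edits are needed. For a binary input whose log-odds have smoothness $s$ in $d$ covariates, a regular budget of $O(m_n)$ edits among the first $n$ observations suffices if and only if
$$\sum_n\big(\sqrt n/m_n\big)^{4s/d}<\infty .$$
If the series converges, the type-I error inflation over the infinite horizon can be made arbitrarily small. If it diverges, the worst-case type-I error is one, whatever estimator is used. Thus a vanishing fraction of edits suffices exactly when $s>d/2$. The loss of e-power is proportional to the signal, so even weak signals lose nothing to first order.

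## 1 Introduction

Whether an input $X$ carries information about an output $Y$ beyond the remaining inputs $Z$ is a question of conditional independence. For continuous $Z$, it cannot be tested without assumptions (Shah and Peters, 2020). The *model-X* assumption of Candès et al. (2018) is that the law of $X$ given $Z$, called the kernel, is known. In exchange, nothing is assumed about $Y$, and any machine learning (ML) model may be used in the test. The same holds for the sequential versions, which gather evidence by betting and may be stopped at any time (Shaer et al., 2023; Grünwald et al., 2024).

Outside randomized experiments, the kernel has to be learned. This is especially dangerous in a sequential test, where the ML model has unlimited time to find the error in the kernel and bet on it. Reyero-Lobo et al. (2026) control the resulting inflation through products of the kernel error and the error of the ML model. Their bound therefore brings back an assumption on the output, which model-X was designed to avoid.

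Building on their work, we ask whether the original guarantee can be kept in full: validity for every output law, every ML model and all time. Over a smoothness class, no estimator of the kernel achieves this by itself. It becomes possible if a small number of observed inputs are replaced before the test sees them. The estimation error then affects only the number of replacements, and no longer the type-I error. Our main result, Theorem 4.3, is a necessary and sufficient condition on that number.

## 2 Problem statement

We observe i.i.d. triples $(X_n,Y_n,Z_n)$ in standard Borel spaces and test $X\perp\!\!\!\perp Y\mid Z$. Let $K(\cdot\mid z)$ be the true kernel and $K_n$ the estimate used in round $n$, called the *sampler*. A *model-X process* is a product
$$W_n=\prod_{i\le n}e_i(X_i,Y_i,Z_i,\zeta_i),\qquad \iint e_i(x,y,z,\zeta)\,K_i(dx\mid z)\,d\zeta\le1\quad\text{for all }y,z. \tag{1}$$
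The bet $e_i\ge0$ is chosen before round $i$, and $\zeta_i$ is a fresh uniform seed, which may be used to draw dummy inputs. The test rejects once $W_n\ge1/\alpha$. This covers the density, antisymmetric, exponential and coin-betting e-values of the papers above. If $K_n=K$, Ville's inequality gives level $\alpha$.

For $K_n\ne K$, Berrett et al. (2020) and Grünwald et al. (2024) bound the inflation by the total variation distance between the true and assumed laws of the whole input sequence. The latter authors ask whether updating $K_n$ on the stream can keep this bound nontrivial at large horizons.

Reyero-Lobo et al. (2026) obtain a bound governed by $\lambda\sum_n a_nb_n$. Here $\lambda$ is the stake, $a_n$ is the kernel error, and $b_n$ is the error of the ML model relative to the null predictor. Products of two errors also govern the asymptotic test of Waudby-Smith et al. (2023) and the copula e-values of arXiv:2612.10837. He and Sutherland (2026) design a particular bet to tolerate kernel error. Universal inference (Wasserman et al., 2020) is exactly valid, but pays the cumulative log-loss regret of the sampler, which swamps weak signals.

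We leave the bets arbitrary and act on the inputs.

**Definition 2.1.** An *editor* sees the inputs $(X_n,Z_n)$ one at a time, has a private random seed, and never sees the outputs. Before round $n$ it announces $K_n$. After seeing $(X_n,Z_n)$ it releases a value $X_n^*$, and between rounds it may publish anything it knows. The analyst runs (1) with $X_i^*$ in place of $X_i$, choosing bets from the past outputs, covariates, released inputs, own seeds and published information. The number of edits is
$$M_n=\#\{i\le n:X_i^*\ne X_i\}.$$

The usual plug-in test has $M_n=0$.

**Definition 2.2.** An editor is *$\rho$-safe* on a class $\mathcal P$ if, for every null law $P\in\mathcal P$, every model-X process and every $\alpha\in(0,1)$,
$$P(\exists n:W_n\ge1/\alpha)\le\alpha\exp\Big(2\sqrt{\rho\log(1/\alpha)}\Big). \tag{2}$$

Our construction has classical ingredients. Conditioning on a statistic that is sufficient for the kernel goes back to Rosenbaum (1984). It was developed for model-X by Huang and Janson (2020), with added noise by Barber and Janson (2022), and on small cells by Kim et al. (2022). The independence of sequential conditional transforms is due to O'Reilly and Quesenberry (1973) and underlies the online compression models of Vovk et al. (2005). Lardy and Pérez-Ortiz (2024) use it for anytime-valid tests in group models. We pass from Rényi divergences to error bounds as in Bun and Steinke (2016). Random-sign priors and the threshold $d/2$ are familiar from functional estimation (Robins et al., 2009). Our contribution is the infinite-horizon characterization, in both directions.

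## 3 Analysis under the alternative

We first show that the number of edits controls the loss of power. Let $q(y\mid x,z)$ be the conditional density of the output under an alternative $Q$, and put
$$I=I_Q(X;Y\mid Z),\qquad \Gamma=\sup_{x,x',z}\mathrm{KL}\big(q(\cdot\mid x,z)\,\|\,q(\cdot\mid x',z)\big).$$
We assume $\Gamma<\infty$. Both quantities measure the signal, and $I\le\Gamma$. With a known kernel, the optimal e-power is $nI$ (Grünwald et al., 2024, Theorem 3).

**Proposition 3.1.** For every editor, the following hold.

(i) Let $\hat q_i$ be conditional densities chosen before round $i$, and bet $e_i=\hat q_i(y\mid x,z)/\int\hat q_i(y\mid x',z)K_i(dx'\mid z)$. Then
$$\mathbb E_Q\log W_n\ge nI-\sum_{i\le n}\mathbb E_Q\,\mathrm{KL}\big(q(\cdot\mid X_i,Z_i)\,\|\,\hat q_i(\cdot\mid X_i^*,Z_i)\big).$$
For $\hat q_i=q$, the right side is at least $nI-\Gamma\,\mathbb EM_n$.

(ii) Let $Q^*$ be the law of the same experiment with $Y_i$ drawn from $q(\cdot\mid X_i^*,Z_i)$. On the first $n$ rounds, $\mathrm{KL}(Q\|Q^*)\le\Gamma\,\mathbb EM_n$.

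Part (i) adapts Proposition 4 of Grünwald et al. (2024). Each edit costs at most $\Gamma$, so the cost shrinks with the signal. When $\Gamma=O(I)$, the relative loss of e-power is $O(\mathbb EM_n/n)$, however small $I$ is.

## 4 Analysis under the null

### 4.1 An editor based on sufficient statistics

Divide time into epochs $\{2^j,\dots,2^{j+1}-1\}$ of length $N_j=2^j$. Fix a base kernel $\mu$. For each epoch choose features $\phi_j(x,z)\in\mathbb R^{k_j}$ and a covariance matrix $\Sigma_j$, possibly singular. The features define the family
$$K_{j,\theta}(dx\mid z)\propto\exp\{\theta^\top\phi_j(x,z)\}\,\mu(dx\mid z).$$

**Algorithm 1** (epoch $j$, with rounds relabelled $t=1,\dots,N_j$).

1. Fit any sampler $\hat K_j$ on the inputs of earlier epochs, and use it throughout this epoch.
2. Privately draw $S_0\sim\mathcal N(0,\Sigma_j)$.
3. In round $t$, set $S_t=S_{t-1}+\phi_j(X_t,Z_t)$. Let $R_t$ be the law of $X_t$ given $(S_t,Z_1,\dots,Z_t)$, computed under the kernel $\mu$.
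4. Release $X_t^*$ by a maximal coupling of $R_t$ with $\hat K_j(\cdot\mid Z_t)$. That is, keep $X_t$ with probability $\frac{d(R_t\wedge\hat K_j)}{dR_t}(X_t)$, and otherwise draw from the normalized measure $\hat K_j-R_t\wedge\hat K_j$.
5. At the end of the epoch, publish its original inputs.

During a burn-in $j<j_0$, where $j_0\ge1$, the editor releases fresh draws from $\hat K_j$.

**Theorem 4.1 (Safety for every bet).** Suppose that for each $j\ge j_0$ there is $\theta_j$ with $|\log(dK/dK_{j,\theta_j})|\le\delta_j$. Put
$$\rho_j=\tfrac12\big(N_j\delta_j^2+\theta_j^\top\Sigma_j\theta_j\big),\qquad\rho=\sum_{j\ge j_0}\rho_j .$$

(i) Under the null, (2) holds for every model-X process. Moreover, for each $r\in(0,1)$, the process $e^{-\rho r/(1-r)}W_n^r$ has expectation at most one at every stopping time of the analyst.

(ii) Let $\Sigma_j=\sigma_j^2\mathrm{Id}$ with $\sigma_j>0$, and let $a_j=\mathbb E\,d_{\rm TV}(\hat K_j(\cdot\mid Z),K(\cdot\mid Z))$. Suppose $\mathbb E\|\phi_j\|^2\le b_j^2$ under $K_{j,\theta_j}$. The expected number of edits in epoch $j\ge j_0$ is at most
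$$N_j^{\rho_j}\left[1+3N_j(a_j+\delta_j)+2\sqrt{N_jk_j\log\Big(1+\frac{N_jb_j^2}{k_j\sigma_j^2}\Big)}\right].$$

The sampler error $a_j$ appears only in (ii). A poor sampler causes many edits, but cannot break the bound (2).

**Corollary 4.2.** In the setting of Theorem 4.1, there is an ideal experiment in which, given the analyst's past, $X_i^*\sim K_i(\cdot\mid Z_i)$ and $Y_i\sim q(\cdot\mid X_i^*,Z_i)$ exactly. For every test, the probabilities of rejecting by time $n$ in the real and ideal experiments differ by at most $\sqrt{(\rho+\Gamma\,\mathbb EM_n)/2}$.

A weak signal with $I\asymp\Gamma$ becomes detectable at $n\asymp1/\Gamma$. At that horizon, $\Gamma\,\mathbb EM_n$ is of the order of the fraction of edited inputs.

### 4.2 The number of edits required

Fix $s,L>0$ and $c_0\ge1$. Let $\mathcal P_s$ consist of the laws with $X\in\{0,1\}$ such that:

- $Z$ has a density between $1/c_0$ and $c_0$ on $[0,1]^d$.
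- The log-odds $f=\operatorname{logit}K(1\mid\cdot)$ satisfy $|f|\le L$.
- On every cube of side $h$ in $[0,1]^d$, the function $f$ is uniformly within $Lh^s$ of a polynomial of degree at most $\lfloor s\rfloor$.

This is a Hölder–Zygmund ball, and for non-integer $s$ the condition is ordinary Hölder smoothness. The output is unrestricted.

**Theorem 4.3 (Integral test).** Let $m_n/\sqrt n\uparrow\infty$ and $m_n/n\downarrow0$. Say that an editor has budget $(m_n)$ if $\sup_{P\in\mathcal P_s}\mathbb E_PM_n=O(m_n)$.

(i) If $\sum_n(\sqrt n/m_n)^{4s/d}<\infty$, then for every $\rho>0$ some editor with budget $(m_n)$ is $\rho$-safe on $\mathcal P_s$.

(ii) If $\sum_n(\sqrt n/m_n)^{4s/d}=\infty$, then for every editor with budget $(m_n)$ and every $\alpha\in(0,1)$,
$$\sup P(\exists n:W_n\ge1/\alpha)=1,$$
where the supremum is over null laws $P\in\mathcal P_s$ and model-X processes.

**Corollary 4.4.** On $\mathcal P_s$:

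(i) If $s>d/2$, the budget $n^{1/2+d/(4s)}(\log n)^c$ allows safety if and only if $c>d/(4s)$.

(ii) If $s\le d/2$, every editor with $\sup_P\mathbb E_PM_n=o(n)$ has worst-case type-I error one.

(iii) For every $s$, every sampler used without edits has worst-case type-I error one.

On these classes, part (iii) answers the question of Grünwald et al. (2024) in the negative. Part (i) shows how much intervention reverses the answer.

The series has a simple interpretation. Divide the covariate space into $\kappa$ cubes. Hiding the fluctuation of the inputs in one cube takes about $\sqrt{n/\kappa}$ edits, so $m_n$ edits protect $\kappa=m_n^2/n$ cubes. Finer components of $f$ remain exposed and offer a log-gain of order $n\kappa^{-2s/d}$ per epoch. The theorem says that a bettor can add up these gains across scales, and that no editor can prevent it.

The required fraction of edits, about $n^{-1/2+d/(4s)}$, is polynomially larger than the estimation rate $n^{-s/(2s+d)}$. Safety therefore takes more than correcting the error of the sampler.

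## 5 Examples

**Strata.** Let $X$ be binary and $Z$ take finitely many values. Let $\bar X$ be the mean input in the current stratum and epoch, including the current observation, and let $\hat p=\hat K_j(1\mid Z_t)$. With $\Sigma_j=0$, Algorithm 1 flips a one with probability $(1-\hat p/\bar X)_+$ and a zero with probability $(1-(1-\hat p)/(1-\bar X))_+$. Here $\rho=0$.

**Gaussian and logistic kernels.** These are the samplers used by Reyero-Lobo et al. (2026). If the kernel belongs to such a family, with natural parameter $\theta$, then $\delta_j=0$. Taking $\sigma_j=\sigma/N_j$ gives $\rho\le\sigma^2\|\theta\|^2/6$. With square-integrable features and $a_j=O(N_j^{-1/2})$, Theorem 4.1 gives $\mathbb EM_n=O(\sqrt{n\log n})$. The ML model may be misspecified, as it is in their simulation that fits a Lasso to a quadratic regression function.

**Continuous inputs.** Let $X\in[0,1]$ have a conditional log-density in a Hölder ball of order $s>(d+1)/2$ on $[0,1]^{d+1}$. Take piecewise polynomial features with $k_j\asymp N_j^\beta$, where $(d+1)/(2s)<\beta<1$, and take $\sigma_j=1/N_j$. Then $\rho_j$ decays geometrically. Any sampler with $a_j\to0$ gives a safe editor with $o(n)$ edits.

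## 6 Discussion

Above the threshold $s=d/2$, the full sequential model-X guarantee survives learning the kernel, with an arbitrarily small inflation and a vanishing fraction of edits. At or below the threshold it cannot, so one must restrict the bets, restrict the outputs, or edit a non-vanishing fraction of the data.

There are limitations. Choosing the burn-in for a given $\rho$ requires bounds on $s$ and $L$. The original inputs of the current epoch must stay hidden from the ML model. Computing $R_t$ may be expensive for large feature sets, and we have not studied the method numerically. The matching lower bound is proved only for binary inputs.

## References

- Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.
- Berrett, T., Wang, Y., Barber, R. F. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B* 82.
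- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B* 80.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- *Copula e-values for conditional independence, with error control on the causal skeleton* (2026). arXiv:2612.10837.
- Grünwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *JASA* 119.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- He, Z. and Sutherland, D. J. (2026). Sequential kernel-based conditional independence testing via adaptive betting. arXiv:2606.18993.
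- Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48.
- Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.
- Lardy, T. and Pérez-Ortiz, M. F. (2024). Anytime-valid tests of group invariance through conformal prediction. arXiv:2401.15461.
- O'Reilly, F. and Quesenberry, C. (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. *Ann. Statist.* 1.
- Reyero-Lobo, A., Meziu, M., Arias, S. U. and Grünwald, P. (2026). Sequential conditional independence testing with machine learning models. arXiv:2610.11388.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Rosenbaum, P. (1984). Conditional permutation tests and the propensity score in observational studies. *JASA* 79.
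- Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. *AISTATS*.
- Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS* 117.
- Waudby-Smith, I., Kennedy, E. and Ramdas, A. (2023). Distribution-uniform anytime-valid sequential inference and the Robbins–Siegmund distributions. arXiv:2311.03343.

# Supplementary Materials

## A Proofs

### A.1 Proof of Proposition 3.1

Let $q(y\mid z)=\int q(y\mid x,z)K(dx\mid z)$ and $\hat q_i(y\mid z)=\int\hat q_i(y\mid x,z)K_i(dx\mid z)$. Then
$$\log e_i=\log\frac{q(Y_i\mid X_i,Z_i)}{q(Y_i\mid Z_i)}-\log\frac{q(Y_i\mid X_i,Z_i)}{\hat q_i(Y_i\mid X_i^*,Z_i)}+\log\frac{q(Y_i\mid Z_i)}{\hat q_i(Y_i\mid Z_i)}.$$
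The first logarithm has mean $I$. The editor does not see $Y_i$, so given the past and $(X_i,X_i^*,Z_i)$, the output has law $q(\cdot\mid X_i,Z_i)$. The second logarithm therefore has the mean stated in (i). Given the past and $Z_i$, the output has law $q(\cdot\mid Z_i)$, so the third has nonnegative mean.

For (ii), the two experiments agree on the inputs and edits. Given these, the outputs are independent, and their laws differ only in edited rounds. The chain rule gives the bound. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

Define a reference law $P^\circ$ by two changes in each epoch $j\ge j_0$. The inputs are drawn from $K_{j,\theta_j}$, and $S_0$ is drawn from $\mathcal N(\Sigma_j\theta_j,\Sigma_j)$. The rules for computing $R_t$ and $X_t^*$ are unchanged.

**Step 1 (model-X is exact under $P^\circ$).** Fix an epoch, and condition on all covariates and on the earlier epochs. The density of $(S_0,X_1,\dots,X_t)$ with respect to its law at $\theta=0$ is proportional to $\exp(\theta_j^\top S_t)$. Hence $R_t$ is also the law of $X_t$ given $S_t$ under $P^\circ$.

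We claim that $X_1^*,\dots,X_t^*,S_t$ are independent, with $X_i^*\sim\hat K_j(\cdot\mid Z_i)$. Suppose this holds for $t-1$. The pair $(S_t,X_t^*)$ is a function of $S_{t-1}$, $X_t$ and fresh randomness, so it is independent of $(X_1^*,\dots,X_{t-1}^*)$. Given $S_t$, we have $X_t\sim R_t$, so the coupling gives $X_t^*\sim\hat K_j(\cdot\mid Z_t)$. This law does not depend on $S_t$, which proves the claim.

Under the null, the outputs are generated from the covariates alone, so they can be added to the conditioning. Every model-X process is therefore a $P^\circ$-supermartingale in the analyst's filtration.

**Step 2 (change of measure).** For fixed $z$, put $\Psi(\lambda)=\log\int(dK/dK_{j,\theta_j})^\lambda\,dK_{j,\theta_j}$. Then $\Psi(0)=\Psi(1)=0$. Also $\Psi''\le\delta_j^2$, since $\Psi''$ is the variance of a variable in $[-\delta_j,\delta_j]$. Thus $\Psi(\lambda)\le\lambda(\lambda-1)\delta_j^2/2$ for $\lambda\ge1$.

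The corresponding quantity for $S_0$ equals $\lambda(\lambda-1)\theta_j^\top\Sigma_j\theta_j/2$. On any finite horizon, $\Lambda=dP/dP^\circ$ therefore satisfies
$$\mathbb E^\circ\Lambda^\lambda\le e^{\lambda(\lambda-1)\rho},\qquad\lambda\ge1. \tag{3}$$
Hölder's inequality with $\lambda=1/(1-r)$ gives, for $F\ge0$,
$$\mathbb E_PF^r\le(\mathbb E^\circ F)^r\,e^{\rho r/(1-r)}.$$
Taking $F=W_{\tau\wedge n}$ and using Fatou's lemma proves the claim about stopping times.

Now take $F$ to be the indicator of rejection by time $n$. By Ville's inequality, its $P$-probability is at most $\alpha\exp\{(1-r)\log(1/\alpha)+\rho/(1-r)\}$. If $0<\rho<\log(1/\alpha)$, the choice $1-r=\sqrt{\rho/\log(1/\alpha)}$ gives (2). For $\rho=0$ let $r\uparrow1$, and for $\rho\ge\log(1/\alpha)$ the bound is trivial.

**Step 3 (number of edits).** Make the change of law in epoch $j$ only, and drop the index $j$. The conditional probability of an edit is $d_{\rm TV}(R_t,\hat K)$. Let $\mathbf Z$ denote the covariates of the epoch. The triangle inequality and Pinsker's inequality give
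$$P^\circ(X_t^*\ne X_t)\le\sqrt{I_t/2}+a+\delta,\qquad I_t=I(X_t;S_t\mid\mathbf Z). \tag{4}$$
In terms of differential entropy, $I_t=h(S_t\mid\mathbf Z)-h(S_{t-1}\mid\mathbf Z)$. The Gaussian maximum-entropy bound yields
$$\sum_{t\le N}I_t\le\frac k2\log\Big(1+\frac{Nb^2}{k\sigma^2}\Big).$$

To return to $P$, let $0\le M\le N$ and $\lambda=1+\log N$. Since $M^{\lambda/(\lambda-1)}\le3M$, Hölder's inequality gives
$$\mathbb E_PM\le(\mathbb E^\circ\Lambda^\lambda)^{1/\lambda}\,(1+3\,\mathbb E^\circ M). \tag{5}$$
By (3) for one epoch, the first factor is at most $N^{\rho_j}$. Summing (4) by Cauchy–Schwarz proves (ii).

**Step 4 (Corollary 4.2).** Generate inputs and edits under $P^\circ$, and draw $Y_i$ from $q(\cdot\mid X_i^*,Z_i)$. By Step 1, this is an ideal experiment. Letting $\lambda\downarrow1$ in (3) bounds the divergence of the inputs and editor randomness by $\rho$. As in A.1, the outputs add at most $\Gamma\,\mathbb EM_n$. Pinsker's inequality concludes. ∎

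### A.3 Proof of Theorem 4.3(i)

The logarithm in Theorem 4.1(ii) is too costly for an integral test, so we first remove it. Let $\varphi(u)\in\mathbb R^D$ list the monomials of degree at most $\lfloor s\rfloor$, starting with the constant.

**Lemma A.1.** Let $(X_i,U_i)$ be i.i.d., where $U_i\in[0,1]^d$ has density at least $c>0$, and $X_i$ is binary with $\mathbb P(X_i=1\mid U_i)\in[c,1-c]$. Let $S_t=(0,\sigma G)+\sum_{i\le t}X_i\varphi(U_i)$, with $G$ an independent standard Gaussian in $\mathbb R^{D-1}$ and $0<\sigma\le1/2$. Then $I_t=I(X_t;S_t\mid U_1,\dots,U_t)$ satisfies
$$\sum_{t\le T}\sqrt{I_t}\le C\big(\log(1/\sigma)+\sqrt T\big),$$
where $C$ depends only on $c,s,d$.

*Proof.* Let $p_t$ be the density of $S_t$ given $U_1,\dots,U_t$, on $\mathbb Z\times\mathbb R^{D-1}$. Put $H_t=-\mathbb E\log p_t(S_t)$, so that $I_t=H_t-H_{t-1}$. Every coordinate has conditional variance at most $t+1$, hence $H_t\le\frac D2\log t+C$.

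For $\omega=(\omega_1,\omega')\in\Omega=[-\pi,\pi]\times\mathbb R^{D-1}$, put
$$g(\omega)=\int_{[0,1]^d}\big(1-\cos\omega^\top\varphi(u)\big)\,du.$$
We claim that $g(\omega)\ge c'\min(\|\omega\|^2,1)$. Near zero, this follows from linear independence of the monomials. Elsewhere $g$ is continuous and positive, because $g(\omega)=0$ forces the polynomial $\omega^\top\varphi$ to be a constant in $2\pi\mathbb Z$. If $D>1$, we also have $g\to1$ as $\|\omega'\|\to\infty$, by the van der Corput estimate
$$\Big|\int_{[0,1]^d}e^{i\omega^\top\varphi(u)}du\Big|\le C\|\omega'\|^{-1/\lfloor s\rfloor}$$
(Carbery et al., 1999, Section 7). This proves the claim.

Now use $|1-p+pe^{ix}|^2=1-2p(1-p)(1-\cos x)$, independence of the $U_i$, and Plancherel's identity:
$$\mathbb E\int p_t^2\le C\int_\Omega e^{-\sigma^2\|\omega'\|^2-c''t\,g(\omega)}\,d\omega\le Ct^{-D/2}+C\sigma^{1-D}e^{-c'c''t}.$$
For $t\ge t_0=\lceil C\log(1/\sigma)\rceil$, the right side is at most $Ct^{-D/2}$. By Jensen's inequality,
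$$H_t\ge-\log\mathbb E\int p_t^2\ge\tfrac D2\log t-C.$$
Thus, for $t\ge t_0$, we have $\sum_{t<u\le2t}I_u=H_{2t}-H_t\le C$, and so $\sum_{t<u\le2t}\sqrt{I_u}\le C\sqrt t$. Sum over dyadic blocks, and use $I_t\le\log2$ for $t\le t_0$. ∎

Put $\kappa_n=m_n^2/n$. Then $\sum_n\kappa_n^{-2s/d}<\infty$ and $\kappa_n=o(n)$, which forces $s>d/2$. Fix $\beta\in(d/(2s),1)$. The constants below are uniform over $\mathcal P_s$.

**Step 1 (the editor).** In epoch $j$, divide $[0,1]^d$ into $w_j^d$ equal cubes, where
$$w_j=\big\lceil\min(\kappa_{N_j},N_j^\beta)^{1/d}\big\rceil.$$
Let $\mu$ be a fair coin. Each cube $B$ has the features $x\,\mathbf 1\{z\in B\}\varphi(u)$, where $u\in[0,1]^d$ is the rescaled position of $z$ in $B$. Let $\Sigma_j$ be diagonal, with entry $0$ for the constant monomials and $N_j^{-2}$ for the others.

Theorem 4.1(i) applies with $\delta_j=Lw_j^{-s}$. The approximating polynomials are bounded by $2L$, so their coefficients in $u$ are bounded. Hence
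$$\rho_j\le CN_j\big(\kappa_{N_j}^{-2s/d}+N_j^{-2s\beta/d}\big)+C/N_j .$$
This is summable by Cauchy condensation, so a large $j_0$ makes the editor $\rho$-safe.

Drop the index $j$ and let $k=w^d$ be the number of cubes. Since $N\delta^2\le C$,
$$cN^{d/(2s)}\le k\le C\min(\kappa_N,N^\beta). \tag{6}$$

**Step 2 (the sampler).** Piecewise polynomials on cubes of side $h$, with rounded coefficients, give a uniform $Ch^s$-net of the possible functions $K(1\mid\cdot)$. Its log-cardinality is $O(h^{-d}\log(1/h))$.

For bounded regression, least squares over a finite class $F$ has squared $L_2$ risk at most twice the best squared approximation error plus $C(1+\log|F|)/N$ (Györfi et al., 2002, Theorem 7.1). Optimizing over $h$ and using (6),
$$a\le C(\log N/N)^{s/(2s+d)}\le C\sqrt{k/N}.$$

**Step 3 (counting edits).** Let $M_B$ be the number of edits in the cube $B$. Given the sampler, it depends only on the inputs and randomness belonging to $B$.

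Condition on which rounds fall in $B$, and apply (4) and Lemma A.1. The expected number of these rounds is at most $c_0N/k$, and $\log N\le C\sqrt{N/k}$ by (6). Therefore
$$\sum_B\mathbb E^\circ M_B\le Ck\sqrt{N/k}+N(a+\delta)\le C\sqrt{Nk}.$$

To return to $P$, change the law only within $B$. With $\lambda=1+\log N$, the resulting likelihood ratio satisfies
$$\log\mathbb E^\circ\Lambda_B^\lambda\le\frac{c_0N}k\big(e^{\lambda^2\delta^2/2}-1\big)+\frac{C\lambda^2}{N^2}\le C,$$
again by (6) and $N\delta^2\le C$. Then (5) gives $\mathbb E_PM_B\le C(1+\mathbb E^\circ M_B)$.

Epoch $j$ thus has at most $C\sqrt{N_j\kappa_{N_j}}$ expected edits. Summing over the epochs with $N_j\le n$, and adding the burn-in, gives $O(\sqrt{n\kappa_n})=O(m_n)$. ∎

### A.4 Proof of Theorem 4.3(ii)

After rescaling $m_n$, assume $\mathbb E_PM_n\le\sqrt{n\kappa_n}$ on $\mathcal P_s$, where $\kappa_n=m_n^2/n$. Fix $R\ge3$. We use spatial levels $j_0\le j\le j_1$, with $j_0\ge2$ large depending on $R$ and $\alpha$. Constants $C$ do not depend on $R$, $j_0$ or $j_1$.

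**Step 1 (a random kernel).** Put
$$k_j=2^{jd},\qquad n_j=\max\{n:\kappa_n\le k_j/R^8\},\qquad\nu_j=n_j/k_j.$$
Since $\kappa_{2n}\le2\kappa_n$, we have $n_{j+1}\ge2n_j$. Since $\kappa_n/n\to0$, we have $\nu_j\to\infty$, and we take $\nu_j\ge1$. Also
$$\sum_{n_{j-1}<n\le n_j}\kappa_n^{-2s/d}\le n_j\,(k_{j-1}/R^8)^{-2s/d},$$
so $\sum_jn_j2^{-2js}=\infty$. For a small constant $c_1$, set
$$h_j=\min(c_12^{-js},n_j^{-1/2}),\qquad v_j=n_jh_j^2\le1,\qquad V=\sum_{j=j_0}^{j_1}v_j.$$
Then $V\to\infty$ as $j_1\to\infty$.

Let $0\le\psi\le1$ be a nonzero smooth function supported inside the unit cube. Let $\psi_{jl}$, $l\le k_j$, be its copies on the dyadic cubes of side $2^{-j}$. With independent uniform signs $\epsilon_{jl}$, define
$$f=\sum_{j,l}h_j\epsilon_{jl}\psi_{jl},\qquad p=\operatorname{expit}f.$$

On a cube of side $h$, approximate the levels with $2^{-j}\le h$ by zero, and the others by their Taylor polynomials of degree $\lfloor s\rfloor$. Both errors are geometric sums bounded by $Cc_1h^s$. Take $Z$ uniform and $Y$ constant. For small $c_1$, we obtain a null law in $\mathcal P_s$ with $p\in[1/4,3/4]$. Expectations below include the signs.

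Write $\hat p_i=K_i(1\mid Z_i)$, and define the true and released residuals
$$\xi_i=X_i-p(Z_i),\qquad\xi_i^*=X_i^*-\hat p_i.$$
Their normalized sums over a cube are
$$U_{jl}(t)=\nu_j^{-1/2}\sum_{i\le t}\psi_{jl}(Z_i)\xi_i,\qquad U^*_{jl}(t)=\nu_j^{-1/2}\sum_{i\le t}\psi_{jl}(Z_i)\xi^*_i.$$
Let $\tau_{jl}$ be the first time that $|U_{jl}^*(t)|\ge R$, capped at $n_j$. Put $U_{jl}=U_{jl}(n_j)$ and $B_{jl}=U^*_{jl}(\tau_{jl})$, so that $|B_{jl}|\le R+1$.

**Step 2 (the bets).** Let $b_j=R^{-4}\sqrt{n_jk_j}$, so that $\mathbb EM_{n_j}\le b_j$. Let $\lambda_j=b_j/n_j\le1/2$, $c_2=\frac1{16}\int\psi^2$ and $\lambda=c_2/24$.

The process $W^{(j)}$ bets against the error of the sampler, with factors
$$1+\lambda_j\operatorname{sgn}(p(Z_i)-\hat p_i)\,\xi_i^*.$$
The process $W^{(0)}$ bets on the fine components of $f$, with factors
$$1+\lambda g_i(Z_i)\,\xi_i^*,\qquad g_i=\sum_{j,l}h_j\epsilon_{jl}\psi_{jl}\mathbf 1\{i\le\tau_{jl}\}.$$
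For large $j_0$, we have $|g_i|\le1$.

Let $W$ give weight $1/2$ to $W^{(0)}$, weight $2^{-j}$ to each $W^{(j)}$, and the remainder to the constant one. For fixed signs, $W$ is a model-X process, because its factors are predictable averages of valid bets. Let $\mathcal E$ be the event that $W$ never reaches $1/\alpha$. We show that $\mathcal E$ is unlikely.

**Step 3 (on $\mathcal E$, released sums track true sums).** Put
$$A_j=\sum_{i\le n_j}|p(Z_i)-\hat p_i|,\qquad G_j=\sum_{i\le n_j}\operatorname{sgn}(p(Z_i)-\hat p_i)\,\xi_i.$$
The second is a martingale sum, so $\mathbb E|G_j|\le\sqrt{n_j}\le b_j$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log W^{(j)}_{n_j}\ge\lambda_j(A_j-M_{n_j}+G_j-b_j).$$
On $\mathcal E$, the left side is at most $j+\log(1/\alpha)\le k_j/R^8=\lambda_jb_j$. Hence $A_j\le M_{n_j}+|G_j|+2b_j$ on $\mathcal E$, and
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\le n_j}|\xi_i^*-\xi_i|\Big]\le\mathbb E\big[\mathbf 1_{\mathcal E}(M_{n_j}+A_j)\big]\le5b_j.$$

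Let $\eta_{jl}$ be $\nu_j^{-1/2}$ times the part of $\sum_{i\le n_j}|\xi_i^*-\xi_i|$ that falls in cube $l$. Then $k_j^{-1}\sum_l\mathbb E[\mathbf 1_{\mathcal E}\eta_{jl}]\le5R^{-4}$.

Let $\bar U_{jl}=\max_{t\le n_j}|U_{jl}(t)|$. Given the signs, the terms $\psi_{jl}(Z_i)\xi_i$ are i.i.d., centered and bounded by one, with variance at most $1/k_j$. Doob's inequality gives $\mathbb E\bar U_{jl}^4\le C$. Dropping the indices, there are three cases.

- If $\bar U<R-1$ and $\eta\le1$, then $\tau=n_j$ and $|B-U|\le\eta$.
- If $\bar U<R-1$ and $\eta>1$, then $|B-U|\le2R$.
- If $\bar U\ge R-1$, then $|B-U|\le3\bar U$.

In every case, $(B-U)^2\le4R^2\eta+9\bar U^4/(R-1)^2$. Therefore
$$\frac1{k_j}\sum_l\mathbb E\big[\mathbf 1_{\mathcal E}(B_{jl}-U_{jl})^2\big]\le\frac C{R^2}. \tag{7}$$

**Step 4 (the posterior of the signs).** Let $\mathcal D_j$ be generated by the editor's seed, the inputs up to time $n_j$, and the signs of levels below $j$. Let $\mathcal D_j^+$ also contain the signs of levels above $j$. Each $B_{jl}$ is $\mathcal D_j$-measurable. Put
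$$\gamma_j=h_j\sqrt{\nu_j}=\sqrt{v_j/k_j}\le k_j^{-1/2}.$$

Given $\mathcal D_j^+$, the signs of level $j$ are independent, because their bumps have disjoint supports. Their means are $\tanh\ell_{jl}$, where $\ell_{jl}$ is half the log-likelihood ratio of $\epsilon_{jl}=1$ against $\epsilon_{jl}=-1$. By the mean value theorem,
$$\ell_{jl}=h_j\sum_{i\le n_j}\psi_{jl}(Z_i)(X_i-\bar p_i),\qquad|\bar p_i-p(Z_i)|\le h_j.$$
The number $N_{jl}$ of these rounds in cube $l$ has $\|N_{jl}\|_2\le2\nu_j$. Using $|\tanh x-x|\le x^2$, we get
$$\|\tanh\ell_{jl}-\gamma_jU_{jl}\|_2\le C\gamma_j^2. \tag{8}$$

Removing the levels $j$ and above changes $p$ by at most $4n_j^{-1/2}$. So $U_{jl}$ is within $8k_j^{-1/2}$ in $L_2$ of a $\mathcal D_j$-measurable variable. Conditioning (8) on $\mathcal D_j$ gives
$$\mathbb E[\epsilon_{jl}\mid\mathcal D_j]=\gamma_j(U_{jl}+r_{jl}),\qquad\|r_{jl}\|_2\le Ck_j^{-1/2}. \tag{9}$$

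**Step 5 (each level yields a gain).** We have $\sum_ig_i(Z_i)\xi_i^*=\sum_jT_j$, where $T_j=\gamma_j\sum_l\epsilon_{jl}B_{jl}$. By (9),
$$\bar T_j:=\mathbb E[T_j\mid\mathcal D_j]=\frac{v_j}{k_j}\sum_l\Big(U_{jl}^2+U_{jl}(B_{jl}-U_{jl})+r_{jl}B_{jl}\Big).$$

Expand the squares in $k_j^{-1}\sum_lU_{jl}^2$. Since $\xi_i^2\ge1/16$, the diagonal part is at least $(16n_j)^{-1}\sum_{i,l}\psi_{jl}(Z_i)^2$. This has mean $c_2$ and standard deviation at most $n_j^{-1/2}$. The off-diagonal part has second moment at most $2/k_j$.

Apply Cauchy–Schwarz with (7) to the second term of $\bar T_j$, and (9) to the third. For large $j_0$, this gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(c_2v_j-\bar T_j)_+\big]\le Cv_j/R. \tag{10}$$

Given $\mathcal D_j^+$, the variance of $T_j$ is at most $(R+1)^2v_j$. By (8), its conditional mean has $L_2$ norm at most $CRv_j$. Hence $\mathbb ET_j^2\le CR^2v_j$. The differences $T_j-\bar T_j$ are orthogonal, since $T_j$ is $\mathcal D_{j+1}$-measurable and the $\mathcal D_j$ increase. Together with (10),
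$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(c_2V-\sum_jT_j\Big)_+\Big]\le\frac{CV}R+CR\sqrt V. \tag{11}$$

**Step 6 (conclusion).** The squared stakes satisfy
$$\sum_ig_i(Z_i)^2\le\sum_{j,j'}h_jh_{j'}\min(n_j,n_{j'})\le\sum_{j,j'}\sqrt{v_jv_{j'}}\,2^{-|j-j'|/2}\le6V.$$
On $\mathcal E$, therefore,
$$\log(2/\alpha)\ge\log W^{(0)}_{n_{j_1}}\ge\lambda\sum_jT_j-6\lambda^2V.$$
Since $6\lambda=c_2/4$, this gives $\sum_jT_j\le c_2V/2$ on $\mathcal E$ once $V$ is large. By (11),
$$\mathbb P(\mathcal E)\le\frac CR+\frac{CR}{\sqrt V}.$$
This probability is an average over the signs, so the bound holds for some fixed choice of them. Let $j_1\to\infty$ and then $R\to\infty$. ∎

**Remark A.2.** The bettor need not know the kernel. In round $i$, the bets use only the signs of the cubes containing $Z_i$. If $Y$ is the function of $Z$ that lists these signs, the null still holds, and one strategy serves for all choices of the signs.

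### A.5 Proof of Corollary 4.4

For (i), the terms of the series are $n^{-1}(\log n)^{-4sc/d}$. The monotonicity conditions hold after changing finitely many $m_n$.

For (ii), let $\kappa_n$ be the least concave majorant of $\log(1+n)+(\sup_P\mathbb E_PM_n)^2/n$, taken to be zero at $n=0$. Then $\kappa_n\uparrow\infty$ and $\kappa_n/n\downarrow0$. The editor has budget $m_n=\sqrt{n\kappa_n}$, and $\sum_n\kappa_n^{-2s/d}=\infty$ because $2s/d\le1$.

For (iii), apply Theorem 4.3(ii) with $m_n=\sqrt{n\log(1+n)}$. ∎
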